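# The ε-cutset effect for arbitrary probability tables: the exact exponent of the error

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how strongly a loop-cutset must be supported if iterative belief propagation (IBP) is to be accurate whatever the conditional probability tables are. For worst-case evidence, no support short of observation suffices. For evidence drawn from the network itself, we show that the answer is determined by the graph. If the nodes of a minimal loop-cutset have ε-support, the largest expected error of IBP over all tables is of order $\epsilon^{1/d}$. Here $d$ is the largest number of connections between one cutset node and one tree of the cut network, so the order on a single loop is $\sqrt\epsilon$. For every loop-cutset, minimal or not, we also find the exact exponent for the most accurate fixed point of IBP. It is half the least number of times that a loop is cut, with a fractional correction when that number is odd.

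## 1 Introduction

This paper studies accuracy guarantees for iterative belief propagation (IBP) that do not depend on the conditional probability tables (CPTs). Pearl's algorithm [15] is exact on singly connected networks. It remains exact on a network with loops when a loop-cutset is observed. That guarantee is purely graphical: it holds for all CPTs, including deterministic ones.

Bidyuk and Dechter [2] proposed that IBP is nearly exact when a loop-cutset is nearly observed, meaning that one value of each cutset node has support $1-\epsilon$. They showed that the error on a single binary loop without evidence is proportional to $\epsilon(1-\epsilon)$. They tested larger networks empirically and left the estimation of the threshold for $\epsilon$ open.

We ask whether the ε-cutset effect is also graphical. Is there a threshold that works for all CPTs at once, and how fast does the error then vanish? An improbable observation can outweigh any fixed support, so no such threshold works for all evidence (section 5). We therefore weight the evidence by the probability that the network gives it, and take the worst case over the CPTs. Our conclusions are:

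1. For a minimal loop-cutset, the worst expected error of IBP is $\Theta(\epsilon^{1/d})$, where $d$ is read off the graph. There is an explicit threshold for convergence and accuracy that does not involve the CPTs (section 4.2).
2. For any loop-cutset, the worst expected error of the most accurate fixed point is $\Theta(\epsilon^\kappa)$, and we give a formula for $\kappa$ (section 4.3).
3. For highly redundant cutsets, IBP started from uniform messages can have a strictly smaller exponent than its best fixed point (section 6).

## 2 Background

DEFINITION **2.1 (graph concepts)** *Let $G$ be a directed acyclic graph with node set $V$. A* loop *is a subgraph that becomes a cycle when directions are ignored. A node of a loop is a* sink *if both of its loop edges point to it, and is* allowed *otherwise. A set $C\subseteq V$ is a* loop-cutset *if it contains an allowed node of every loop. Its* girth *$g$ is the least number of allowed nodes that a loop has in $C$.*

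Throughout, $G$ has at least one loop and $C$ is a loop-cutset. If $C$ is minimal under inclusion, then $g=1$.

DEFINITION **2.2 (networks and findings)** *A* network over $G$ *gives each node $v$ a finite domain and a CPT $P(x_v|pa_v)$. It also gives $v$ a* finding *$E_v$, which is an extra observed leaf whose only parent is $v$. The finding has an arbitrary finite domain and CPT.*

A constant finding leaves $v$ unobserved, and the finding $E_v=v$ observes it. Zeros are permitted in all tables.

DEFINITION **2.3 (ε-support)** *Let $0<\epsilon\le1/2$. A network is* ε-supported *if each $X\in C$ is given one of two kinds of support.*

- Causal: *there is a value $x'$ with $P(X=x'|pa_X)\ge1-\epsilon$ in every row of the CPT. For a root, this is a condition on the prior.*
- Diagnostic: *$X$ has a second extra observed leaf $S_X$, its* sensor, *with the same domain as $X$ and with $P(S_X=x|X=x)\ge1-\epsilon$ for all $x$.*

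*The* favored value *of $X$ is $x'$ in the first case and the sensor reading in the second. The* evidence *$e$ consists of all findings and sensor readings.*

These two kinds include the root priors and the added symmetric children used in the experiments of [2]. Expectations are taken under the distribution of the network. We let $q\ge2$ bound the domain sizes of the cutset nodes.

We identify the domain of each cutset node with a cyclic group and name its values by their *offset* from the favored value. The favored value is thus always called $0$.

## 3 Iterative Belief Propagation and its Error

For diagnostic support with reading $s$, put $\phi_X(a)=P(s|X=s+a)/P(s|X=s)$. For causal support, put $\phi_X(0)=1$ and $\phi_X(a)=\epsilon$ for $a\ne0$. For $v\notin C$, put $\phi_v\equiv1$. Let $\psi_v=P(x_v|pa_v)P(e_v|x_v)$, divided by $\phi_v(x_v)$ if $v$ has causal support. Then
$$P(x,e)=\gamma(e)\prod_v\phi_v\psi_v,\qquad \gamma(e)\le1,\qquad \phi_X(0)=1,\qquad \phi_X(a)\le2\epsilon\quad(X\in C,\ a\ne0).\tag{1}$$

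The *factor graph* $H$ has a variable $v$ and a factor $f_v$ for each $v\in V$. The factor $f_v$ is joined to $v$ and to the parents of $v$. In this notation [9], IBP is
$$m_{u\to f}\propto\phi_u\prod_{f'\ne f}m_{f'\to u},\qquad m_{f_v\to u}(x_u)\propto\sum\psi_v\prod_{w\ne u}m_{w\to f_v},\qquad BEL_u\propto\phi_u\prod_f m_{f\to u}.\tag{2}$$
The sum is over the other variables of $f_v$. Pearl's $\pi$ and $\lambda$ messages on an edge $u\to v$ are $m_{u\to f_v}$ and $m_{f_v\to u}$.

A *schedule* recomputes some set of messages at each step, and recomputes every message infinitely often. This covers parallel updates and all activation orderings. A *fixed point* is a set of nonnegative messages that (2) reproduces and whose beliefs can be normalized. Its *error* is the largest total variation distance between $BEL_v$ and $P(x_v|e)$ over $v\in V$.

Let $\mathrm{err}_*(e)$ be the infimum of the errors of all fixed points, or $1$ if there is none. The *error of IBP* from given initial messages is defined as follows. If every schedule converges to one and the same fixed point, it is the error of that fixed point. Otherwise it is $1$. It is therefore never less than $\mathrm{err}_*(e)$.

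## 4 IBP and ε-cutsets under arbitrary CPTs

We first define the graph parameters that govern the error. We then treat the algorithm in section 4.2 and its fixed points in section 4.3.

### 4.1 The cut graph

DEFINITION **4.1 (blocks and ports)** *The* blocks *are the components of $H$ after the variables in $C$ are deleted. A* port *is an edge of $H$ at a variable in $C$. The* cut graph *$\Gamma$ is the bipartite multigraph whose nodes are the cutset nodes and the blocks, and whose edges are the ports. Let $M$ be the number of ports. Let $d$ be the largest number of ports joining one cutset node to one block.*

Thus $M$ equals $|C|$ plus the sum of the out-degrees of the cutset nodes. We write $\partial X$ for the set of ports at $X$. Two parallel edges count as a cycle.

LEMMA **4.1 (Cut graph)** *Every block is a tree, and a shortest cycle of $\Gamma$ has $2g$ edges.* □

Let $\sigma$ assign an offset to each port. Different ports of one node may receive different offsets. For a block $T$, multiply the tables $\psi_v$ of its factors, reading each cutset argument from the corresponding port, and sum over the variables of $T$. Call the result $F_T(\sigma)$. It depends on $e$ and on the offsets at the ports of $T$.

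The next lemma is what replaces assumptions on the CPTs. Its reason is that cutting a Bayesian network at allowed nodes leaves a Bayesian network.

LEMMA **4.2 (Normalization)** *For every $\sigma$, $\ \sum_e\prod_TF_T(\sigma)\le1$.* □

Both lemmas are proved in appendix 1.

### 4.2 A threshold that does not depend on the CPTs

We consider two initializations. In the *uniform start*, all messages are uniform. In the *cutset start*, each cutset node $X$ sends $\phi_X$ through all its ports, and the remaining messages are computed from these by exact propagation in each block.

THEOREM **4.1 (CPT-free threshold)** *In every ε-supported network, the following hold.*

*(a) From the cutset start, the expected error of IBP is at most $10qM\,(8qM^2\epsilon)^{1/d}$.*

*(b) From the uniform start, it is at most $c\,\epsilon^{1/d}$, where $c$ depends only on $G$ and on a bound $Q$ for the domain sizes of the nodes of $G$.* □

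The proof is in appendix 2. Let $0<\delta<1$ and suppose that
$$\epsilon\le\frac1{8qM^2}\left(\frac{\delta^2}{10qM}\right)^d.$$
By Markov's inequality, with probability at least $1-\delta$, IBP from the cutset start converges under every schedule and has error at most $\delta$. This threshold does not depend on the CPTs, on the sizes of the blocks, or on the domains inside them.

### 4.3 The exact exponent

For odd $g$, let $D$ be the largest number of paths with $g$ edges that join one cutset node to one block in $\Gamma$. Define
$$\kappa=\begin{cases}\dfrac g2&\text{if } g\text{ is even},\\[2mm] \dfrac{g-1}2+\dfrac1D&\text{if } g\text{ is odd}.\end{cases}\tag{3}$$

THEOREM **4.2 (Accurate fixed point)** *In every ε-supported network, $\mathbb E\,\mathrm{err}_*(e)\le c\,\epsilon^\kappa$, where $c$ depends only on $q$ and $M$.* □

THEOREM **4.3 (Lower bound)** *For every $G$ and $C$ there is $c'>0$ such that, for all sufficiently small $\epsilon$, some ε-supported network has an evidence $e^*$ with*
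$$P(e^*)\ge c'\epsilon^\kappa\qquad\text{and}\qquad\mathrm{err}_*(e^*)\ge c'.$$
*Its cutset nodes are binary, and its other nodes have at most $M+2$ values.* □

These are proved in appendices 3 and 4. When $\kappa>1$, the event that some favored value is wrong cannot be discarded, since its probability can be of order $\epsilon$. On that event the favored assignment may be inconsistent with the evidence. The proof of theorem 4.2 grows regions around the conflicts until each is resolved. It shows that the regions stay singly connected, except on evidence of total probability $O(\epsilon^\kappa)$.

If $g=1$ then $D=d$, and if $g=2$ then $d=1$. In both cases $\kappa=1/d$, so the three theorems combine as follows.

COROLLARY **4.1 (Exact exponent)** *Fix $G$, $C$ and $q$, and take suprema over all ε-supported networks. As $\epsilon\to0$,*
$$\sup\mathbb E\,\mathrm{err}_*=\Theta(\epsilon^\kappa).$$
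*If $g\le2$, and in particular if $C$ is minimal, the supremum of the expected error of IBP from the cutset start is $\Theta(\epsilon^{1/d})$. The same holds for the uniform start when the domains are bounded by a fixed $Q\ge M+2$.* □

## 5 Single Loop Bayesian Network with Evidence

Consider the binary loop $A\to B_1\to Y\leftarrow B_2\leftarrow A$ with $C=\{A\}$, so that $d=2$. Let $P(A=1)=\epsilon$, and let $B_1$ and $B_2$ copy $A$. Let $Y$ be an observed noisy-or with leak $\eta=\sqrt{\epsilon/(1-\epsilon)}$. That is, $P(Y=1|0,0)=\eta$, and $Y=1$ is certain in the other rows.

The evidence $Y=1$ has probability at least $\sqrt{\epsilon(1-\epsilon)}$. Given this evidence, the odds of $A=1$ are $\eta$, which tends to $0$.

Write the odds of a message leaving $A$ as $\eta s$. One trip around the loop maps $s$ to $(1+\eta s)/(1+s)$. The iterates converge to the positive root of $s^2+(1-\eta)s=1$, and the odds of $BEL_A$ are then $s^2$. Hence, as $\epsilon\to0$,
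$$P(A=1|Y=1)\to0,\qquad BEL_A(1)\to\frac{5-\sqrt5}{10}\approx0.276.$$

So no threshold works for all CPTs and all evidence. The example also shows that one observed sink raises the worst expected error from the order $\epsilon$ found in [2] to the order $\sqrt\epsilon$. By theorem 4.1, no choice of tables or findings on a single binary loop raises the order further.

## 6 A Redundant Cutset on which IBP Oscillates

The statement about the uniform start in corollary 4.1 does not extend to all $g$ with exponent $\kappa$. Take ten binary roots $A,U_i,V_i,W_i$ for $i=1,2,3$, and let $C$ consist of all of them. Take observed deterministic leaves
$$A\vee U_1\vee U_2\vee U_3,\qquad A\vee V_1\vee V_2\vee V_3,\qquad[U_i=W_i],\qquad[V_i=W_i],\qquad[W_1=W_2=W_3].$$
Two leaves share at most one parent. Three leaves that pairwise share a parent all share the same $W_i$. There is a loop through $A,U_1,W_1,V_1$. Hence $g=4$ and $\kappa=2$.

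Give $A$ the prior odds $\mu=\epsilon^{9/5}/3$, and give the other roots the odds $\epsilon$. With probability $\Omega(\epsilon^{9/5})$, all leaves equal $1$. For this evidence, alternate between updating the two or-factors and propagating exactly in the rest of the graph.

Let $m$ be the odds of a message from an or-factor to a $U_i$ or $V_i$. Let $n$ be the odds of its message to $A$. Initially $m=n=1$. The messages entering an or-factor have odds $r=\epsilon^9m^5$ from the $U_i$ or $V_i$, and $s=\mu n$ from $A$. The next values are
$$m'=\frac1{1-(1+s)^{-1}(1+r)^{-2}},\qquad n'=\frac1{1-(1+r)^{-3}}.$$

If $m,n\le2$ and $\epsilon$ is small, then $m'\ge1/(s+2r)\ge\epsilon^{-9/5}$. The following round therefore has $r\ge1$, which brings both values back to at most $2$. The odds $\epsilon^9m^6$ of $BEL_{W_1}$ alternate forever between at most $64\epsilon^9$ and at least $\epsilon^{-9/5}$. The expected error of IBP is thus $\Omega(\epsilon^{9/5})$, although $\mathbb E\,\mathrm{err}_*=O(\epsilon^2)$.

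## 7 Related work and conclusions

The closest work is that of Bidyuk and Dechter [2], from which we take the notion of ε-support. Weiss [17] expressed the error on a single loop through the eigenvalues of a matrix built from the tables. Murphy, Weiss and Jordan [14] reported oscillations in noisy-or networks with small priors, like those in section 6. Dechter and Mateescu [4] showed that the zero beliefs of IBP are sound, while beliefs that only tend to zero can be wrong.

General conditions for convergence [8, 13] and bounds on accuracy [7] are stated in terms of the strength of the potentials. This includes the refinement for strong local evidence in [13]. Recent cluster expansions [12] bound the error when loop contributions decay. All of these are conditions on the tables of a given instance. Averaging over the evidence is standard in coding theory, where the accuracy of belief propagation has been studied for linear codes on locally tree-like graphs [10, 11]. Our bounds hold on every graph and for all CPTs at once, and their exponents are attained on every graph in the sense of corollary 4.1.

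Several ideas in the proofs are borrowed. Lemma 4.1 is essentially the reduction of loop-cutsets to feedback vertex sets used in [1]. Moving weight between neighboring tables is a reparameterization in the sense of [16]. The region growing is modeled on the moats of Goemans and Williamson [6] and on the union-find decoder of Delfosse and Nickerson [5], which bounds the diameter of a cluster by twice the number of errors. Here the factors are arbitrary and the goal is a sum-product fixed point. We also replace the diameter bound by an inequality for all sets of boundary edges, which gives the exact exponent. Lemma 10.2 is in the spirit of the loop series [3].

The ε-cutset effect is therefore a graphical property once the evidence is weighted by its probability. Among minimal cutsets, its exponent depends on $d$ and not on the size of the cutset. Two questions remain open. For $g\ge3$ we determine the exponent of the best fixed point, but we show only that the exponent of IBP from the uniform start lies between $1$ and $\kappa$. We also do not treat non-root cutset nodes whose only support is a concentrated marginal prior.

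## 8 Appendix 1

**Proof.** [lemma 4.1]

A loop of $G$ gives a cycle of $H$ whose variables are exactly the allowed nodes of the loop. Conversely, the nodes of any cycle of $H$ include those of a chordless cycle. If a chordless cycle contains both $v$ and $f_v$, it uses the edge between them. Identifying each $f_v$ with $v$ then turns it into a loop of $G$ whose allowed nodes are the variables of the cycle.

So $g\ge1$ is the least number of cutset variables on a cycle of $H$. In particular, the blocks are trees. A cycle of $\Gamma$ lifts to a cycle of $H$ with the same cutset nodes. A cycle of $H$ projects to a closed trail of $\Gamma$, which contains a cycle. This gives the second claim. □

**Proof.** [lemma 4.2]

The product $\prod_TF_T(\sigma)$ is the sum of $\prod_v\psi_v$ over the variables outside $C$. Sum out the findings first. Then eliminate the nodes in reverse topological order. When $v$ is reached, the tables of its children have been removed, and there are three cases.

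- If $v\notin C$, summing over $x_v$ gives $1$.
- If $v$ has diagnostic support, its reading $s$ now occurs only in $P(v=s+\sigma_p|\cdot)$, where $p$ is the port between $v$ and $f_v$. Summing over $s$ gives $1$.
- If $v$ has causal support, its table is $P(v=x'+\sigma_p|\cdot)/\phi_v(\sigma_p)\le1$, and we drop it. □

The next lemma explains formula (3).

LEMMA **8.1** *Let $X\in C$, and let $S$ be a subtree of $\Gamma-X$ in which $k\ge2$ ports of $X$ end. Then $S$ contains at least $k\kappa$ blocks.*

**Proof.**

Attach a new leaf to $S$ for each of the $k$ ports. The path between two new leaves closes into a cycle of $\Gamma$, so they are at distance at least $2g$.

From each new leaf, walk $g$ steps toward some other new leaf. A node reached in fewer than $g$ steps is at distance more than $g$ from every other new leaf, so it lies on no other walk. The nodes reached after an odd number of steps are blocks.

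For even $g$, this gives $g/2$ private blocks per leaf. For odd $g$, it gives $(g-1)/2$ private blocks per leaf, and each walk ends in a further block. The walks are distinct paths with $g$ edges from $X$, so at most $D$ of them end in the same block. □

## 9 Appendix 2

Let $\mathcal A$ be the event that all cutset nodes take their favored values. Then $P(\mathcal A^c)\le M\epsilon$. By (1), $P(e,\mathcal A)\le\prod_TF_T(0)$. On $\mathcal A$ we may therefore define $\Psi_T=F_T/F_T(0)$, and lemma 4.2 gives
$$\mathbb E\Big[1_{\mathcal A}\prod_T\Psi_T(\sigma)\Big]\le1\qquad\text{for every }\sigma.\tag{4}$$

Scale the message entering a block at port $p$ to $(r_{p,a})_a$ with $r_{p,0}=1$. For an assignment $\sigma$ to the ports of a block, write $r^\sigma=\prod_pr_{p,\sigma_p}$. Exact propagation in the block $T$ returns at its port $p$ the message
$$N_{p,a}(r)=\sum_{\sigma:\,\sigma_p=a}\Psi_T(\sigma)\prod_{p'\ne p}r_{p',\sigma_{p'}}.\tag{5}$$
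For $r\ge0$ we have $N_{p,0}\ge1$. A nonnegative fixed point of the map
$$\Lambda(r)_{p,a}=\phi_X(a)\prod_{p'\in\partial X\setminus p}\frac{N_{p',a}(r)}{N_{p',0}(r)}\qquad(p\in\partial X,\ a\ne0)\tag{6}$$
therefore gives a fixed point of IBP.

LEMMA **9.1** *Fix $e$ with all $F_T(0)>0$. Let $\alpha=1/(4qM^2)$, and let $\theta$ be $1/(qM)$ or $1$. For $a\ne0$, let $L_{p,a}\ge N_{p,a}(\theta,\dots,\theta)$, and for $p\in\partial X$ put*
$$u_{p,a}=2\epsilon\prod_{p'\in\partial X\setminus p}L_{p',a},\qquad B_{p,a}=u_{p,a}L_{p,a},\qquad W=\sum_p\sum_{a\ne0}B_{p,a}.$$
*Suppose that all $u_{p,a}$ and $B_{p,a}$ are at most $\alpha$. Then $\Lambda$ has a unique fixed point $r^*$ in the box $U=\{0\le r\le u\}$, and its error is at most $W+P(\mathcal A^c|e)$. Any run of IBP whose entering messages eventually stay in $U$ converges to it.*

**Proof.**

Since $u\le\theta/(4M)$, we have $N_{p,a}/N_{p,0}\le L_{p,a}$ on $U$. Hence $\Lambda(U)\subseteq U$.

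*Contraction.* Let $r,r'\in U$ satisfy $|r-r'|\le hu$ in every coordinate. A monomial of degree $j$ differs at $r$ and $r'$ by at most $jh$ times its value at $u$. Since $j(4M)^{-j}\le1/(4M)$, for $a\ne0$ we get
$$|N_{p,a}(r)-N_{p,a}(r')|\le\frac{hL_{p,a}}{4M}.$$

Let $|\sigma|$ be the number of nonzero offsets in $\sigma$. For each block $T$,
$$\sum_\sigma|\sigma|\,\Psi_T(\sigma)u^\sigma=\sum_{p\text{ at }T}\ \sum_{a\ne0}u_{p,a}N_{p,a}(u)\le W\le qM\alpha=\frac1{4M}.\tag{7}$$
So $|N_{p,0}(r)-N_{p,0}(r')|\le h/(4M)$. Combining the two estimates,
$$\left|\frac{N_{p,a}(r)}{N_{p,0}(r)}-\frac{N_{p,a}(r')}{N_{p,0}(r')}\right|\le\frac{hL_{p,a}}{2M}.\tag{8}$$
The product in (6) has fewer than $M$ terms, so $|\Lambda(r)-\Lambda(r')|\le hu/2$. Thus $\Lambda$ is a contraction of $U$ and has a unique fixed point $r^*$ there.

*Convergence.* Suppose that, from some time on, all entering messages lie in $U$ and are within $hu$ of $r^*$. This holds for $h=1$. The blocks are trees. So from some later time on, every message leaving a block equals (5) at a vector assembled from such entering messages. Apply (8) to each leaving message separately. Every entering message recomputed after that time is then within $hu/2$ of $r^*$. Repeating the argument shows that the entering messages converge, and the other messages follow.

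*Error.* At $r^*$, the belief of $T$ about its ports is proportional to $\Psi_T(\sigma)(r^*)^\sigma$. By (7), it gives mass at most $W$ to $\sigma\ne0$. The belief of a variable in $T$ or adjacent to $T$ is a mixture over $\sigma$ with these weights. Its component at $\sigma=0$ is $P(x_v|e,\mathcal A)$, which is within $P(\mathcal A^c|e)$ of $P(x_v|e)$. □

**Proof.** [theorem 4.1]

For each start we choose $\theta$, random numbers $L_{p,a}\ge N_{p,a}(\theta,\dots,\theta)$ defined on $\mathcal A$, and a constant $K\ge1$, with two properties.

1. The initial entering messages satisfy $r\le\theta$. As long as all entering messages have done so, every message leaving a block at $p$ has ratio at most $L_{p,a}$ between its entries at $a$ and $0$.
2. If the ports in $P\subseteq\partial X$ end in distinct blocks, then $\mathbb E[1_{\mathcal A}\prod_{p\in P}L_{p,a}]\le K$.

*Cutset start.* Take $\theta=1/(qM)$ and $L_{p,a}=N_{p,a}(\theta,\dots,\theta)$. We may assume $2\epsilon\le\theta$, since otherwise the claimed bound exceeds $1$. At all times, a message leaving a block equals (5) at a vector of earlier entering messages. This gives property 1. Expanding the product and using (4) bounds the expectation in property 2 by $(1+q\theta)^M$. So we can take $K=3$.

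*Uniform start.* Take $\theta=1$, and let $\ell$ be the number of edges of $H$. Let $x$ be the sampled values of the nodes, and put $R_v=\max\psi_v/\psi_v(x)\ge1$. For a port $p$ of the block $T$, put
$$L_{p,a}=Q^\ell\prod_{f_v\in T}R_v.$$

Unroll (2) back to the ports or to the initial messages. Each entry of a message leaving $T$ becomes a sum of at most $Q^\ell$ terms. Each term is a product of entries of entering messages and of the tables in one fixed subset of the factors of $T$. On $\mathcal A$, the entry at $0$ includes the term given by $x$. This proves property 1, and the same comparison gives $L_{p,a}\ge N_{p,a}(1,\dots,1)$.

We have $\max\psi_v\le\max_{x_v}P(e_v|x_v)$, and the right side sums over $e_v$ to at most $Q$. On $\mathcal A$ the sensor readings are determined by $x$. So (1) gives $\mathbb E[1_{\mathcal A}\prod_vR_v]\le Q^{2|V|}$. Property 2 holds with $K=Q^{\ell M+2|V|}$.

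*The expected error.* The ports of $X$ split into $d$ sets, each ending in distinct blocks. By property 2 and Hölder's inequality,
$$\mathbb E[1_{\mathcal A}\,u_{p,a}^{1/d}]\le K(2\epsilon)^{1/d},\qquad\mathbb E[1_{\mathcal A}\,B_{p,a}^{1/d}]\le K(2\epsilon)^{1/d}.$$
By Markov's inequality, the probability that $\mathcal A$ holds and some $u_{p,a}$ or $B_{p,a}$ exceeds $\alpha$ is at most $2qMK(2\epsilon/\alpha)^{1/d}$.

On the rest of $\mathcal A$, property 1 shows by induction that every recomputed entering message lies in $U$. So lemma 9.1 applies to every schedule. There $B_{p,a}\le B_{p,a}^{1/d}$, so $W$ contributes at most $qMK(2\epsilon)^{1/d}$ to the expectation. The event $\mathcal A^c$ and the term $P(\mathcal A^c|e)$ each contribute at most $M\epsilon$. The expected error is therefore at most
$$2M\epsilon+3qMK(2\epsilon/\alpha)^{1/d}\le(3K+1)\,qM\,(8qM^2\epsilon)^{1/d}.$$
This proves both parts. □

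## 10 Appendix 3

We first describe the growth of regions using only the graph $\Gamma$.

Each cutset node is either *open* or *absorbed*. The *regions* are the components of $\Gamma$ after the open nodes are deleted. The ports of open nodes are called open.

Each open port has a *share* $y_p\ge0$, and we write $y(P)=\sum_{p\in P}y_p$. An open node has *slack* $s_X=1-y(\partial X)$, which is kept nonnegative. Each region has a *budget* $\beta_R\ge0$, and $\beta=\sum_R\beta_R$. Initially all cutset nodes are open, and all shares and budgets are $0$. There are two operations.

- *Grow $R$ by $\tau$:* add $\tau$ to $\beta_R$ and to the share of every open port of $R$.
- *Absorb $X$:* merge $X$ and its adjacent regions into one region. The new budget is $s_X$ plus the sum of their budgets.

Call a state *regular* if every region $R$ is a tree and every nonempty set $P$ of its open ports satisfies
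$$y(P)+t(P)-1\le|P|\,\beta_R.\tag{9}$$
Here $t(P)$ is the number of blocks in the smallest subtree of $R$ that contains the block ends of $P$. The initial state is regular, and growing preserves regularity.

LEMMA **10.1** *If the state is regular and $\beta+s_X<\kappa$, then absorbing $X$ gives a regular state.*

**Proof.**

*The new region is a tree.* Let $k$ be the largest number of ports of $X$ that end in one region, and let $P$ be such a set of $k$ ports. Suppose $k\ge2$. Add (9) over the regions adjacent to $X$, taking in each the ports of $X$ that end there. This gives
$$(1-s_X)+t(P)-1\le k\beta.$$
So $t(P)\le k\beta+s_X<k\kappa$, contrary to lemma 8.1. Hence the ports $p_1,\dots,p_n$ of $X$ end in distinct regions $R_1,\dots,R_n$, and the merged region is a tree.

*Inequality (9) persists.* Let $\beta_i$ be the budget of $R_i$, and put $y_i=y_{p_i}$. Then $y_i\le\beta_i$ by (9), and $\sum_iy_i+s_X=1$.

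Let $P$ now be any set of $k$ open ports of the merged region. Number the regions so that $P$ has a part $P_i$ of size $k_i\ge1$ in $R_i$ exactly for $i\le j$. If $j=1$, then (9) is inherited from $R_1$.

If $j\ge2$, then $t(P)=\sum_{i\le j}t(P_i\cup\{p_i\})$. Adding (9) for these $j$ sets gives
$$y(P)+t(P)-1\le\sum_{i\le j}(k_i+1)\beta_i+(j-1)-\sum_{i\le j}y_i.$$
The last two terms together equal
$$(j-2)\sum_{i\le j}y_i+(j-1)\Big(s_X+\sum_{i>j}y_i\Big).$$
Now use $y_i\le\beta_i$ and $k_i+j-1\le k$. The right side is at most $k\,(s_X+\sum_i\beta_i)$, as required. □

The next lemma treats the model that remains when growth stops.

LEMMA **10.2** *Let $\theta=1/(8qM)$ and $\rho=\theta/(4qM3^M)$. Consider a factor multigraph with at most $M$ edges and at most $M$ variables, each with at most $q$ values. Suppose its factors satisfy $0\le\Psi_R(\sigma)\le\Psi_R(0)=1$. Suppose its variables have weights with*
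$$w_X(0)=1,\qquad 0\le w_X(a)\le\rho z_X\quad(a\ne0),\qquad 0<z_X\le1.$$
*Then (6), with $w$ in place of $\phi$, has a fixed point $r\ge0$ with the following property. For every $R$, the belief proportional to $\Psi_R(\sigma)r^\sigma$ differs in total variation from the exact distribution of the arguments of $R$ by at most*
$$6\cdot2^M\max_{\text{cycles}}\ \prod_{X\text{ on the cycle}}z_X.$$

**Proof.**

Write $w_X(a)=z_X\hat w_X(a)$ for $a\ne0$, so that $\hat w_X(a)\le\rho$. Keep $\hat w$ fixed, and let the $z_X$ be complex with $|z_X|\le2$.

Note that $(1+2q\theta)^M<3/2$. For complex $r$ with all $|r_{p,a}|\le2\theta$ ($a\neq0$), it follows that $|N_{p,0}-1|\le1/2$ and $|N_{p,a}|\le3/2$. So each coordinate of $\Lambda$ has modulus at most $2\rho3^M=\theta/(2qM)$.

By Cauchy's estimate, the partial derivatives of $\Lambda$ have modulus at most $1/(2qM)$ on the polydisc $|r_{p,a}|\le\theta$. Hence $\Lambda$ maps this polydisc into itself and contracts the maximum norm by a factor $1/2$. Its iterates from $0$ converge uniformly in $z$. The limit $r(z)$ is holomorphic for $|z_X|<2$, and it is nonnegative for $z\ge0$.

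Fix $R$ and a set of values of $\sigma$. Let $\Delta(z)$ be the belief of this set minus its exact probability. Each of the two is a quotient whose numerator has modulus at most $3/2$ and whose denominator is within $1/2$ of $1$. So $\Delta$ is holomorphic and $|\Delta|\le6$. Its Taylor coefficient at $\prod z_X^{n_X}$ therefore has modulus at most $6\prod2^{-n_X}$.

Let $Y$ be a set of variables that does not contain all the variables of any cycle. Take $z$ positive on $Y$ and zero elsewhere. The variables outside $Y$ are then fixed at $0$ and send point masses. The remaining equations are those of belief propagation on a forest, so $\Delta=0$. This is the exactness of IBP on an observed loop-cutset [2, theorem 4.1].

By the identity theorem, every monomial that involves only variables of $Y$ has coefficient $0$. So every monomial of $\Delta$ is divisible by the product of the $z_X$ over some cycle. For $0\le z_X\le1$, summing the bounds on the coefficients proves the lemma. □

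**Proof.** [theorem 4.2]

Fix $e$ with $P(e)>0$. Put $\bar F_T=F_T/\max_\sigma F_T(\sigma)$ and
$$\zeta(e)=\sum_{x_C}\ \prod_{X\in C}\phi_X\prod_T\bar F_T,$$
where every port of $X$ reads $x_X$. By (1), $P(e)\le\zeta(e)\sum_\sigma\prod_TF_T(\sigma)$. Lemma 4.2 then gives $\mathbb E[1/\zeta]\le q^M$.

Take $\rho$ from lemma 10.2 and put $b=2\epsilon/\rho$. Since $\kappa\le M$, it suffices to prove
$$\mathrm{err}_*(e)\le6\,(2q)^M\,b^\kappa/\zeta(e).\tag{10}$$
We may assume $\zeta>q^Mb^\kappa$, since (10) is trivial otherwise. As $\zeta\le q^M$, this implies $b<1$.

*Tables for a state.* For an assignment $\sigma$ to the open ports of a region $R$, define
$$\Phi_R(\sigma)=b^{\,y(\{p:\ \sigma_p\ne0\})}\sum\ \prod_{X\in R}\phi_X\prod_{T\in R}\bar F_T.$$
The sum is over the values of the absorbed nodes of $R$. For an open node, put $w_X(0)=1$ and
$$w_X(a)=\phi_X(a)\,b^{s_X-1}\le\rho\,b^{s_X}\qquad(a\ne0).$$
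The powers of $b$ cancel in $\prod_Xw_X\prod_R\Phi_R$. So this product is proportional to the posterior of the open nodes, and its sum is $\zeta$.

We shall maintain the bound
$$\max_\sigma\Phi_R(\sigma)\le q^{n_R}b^{\beta_R},\tag{11}$$
where $n_R$ is the number of absorbed nodes in $R$. It holds initially. Whenever it holds, we have
$$\zeta\le q^Mb^\beta,\qquad\text{and hence}\qquad\beta<\kappa.\tag{12}$$

*Growth.* Call $R$ *quiet* if $\Phi_R$ attains its maximum at $\sigma=0$. Repeat the following step until neither case applies.

- If some open node $X$ has slack $0$, absorb it. By (12) and lemma 10.1, the state stays regular. The new table is $\sum_aw_X(a)\prod_i\Phi_{R_i}(a,\cdot)$, so (11) is preserved.
- Otherwise, if some region $R$ is not quiet, grow it until it becomes quiet or some slack reaches $0$. During growth by $\tau$, the maximum is attained at some $\sigma\ne0$, and each such entry is multiplied by at most $b^\tau$. So (11) is preserved.

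Growing one region does not change the tables of the others. There are therefore finitely many growth steps between absorptions, and the process stops. At that point the state is regular and all regions are quiet.

*Slack on cycles.* Let $\Gamma'$ be the multigraph of open nodes and regions. Every cycle of $\Gamma'$ satisfies $\sum s_X\ge\kappa-\beta$, where the sum is over its open nodes. Otherwise lemma 10.1 would let us absorb these nodes one by one while keeping all regions trees, although the last region would contain a cycle.

Put $z_X=b^{s_X}$. By (12), the product of the $z_X$ over any cycle is at most
$$b^{\kappa-\beta}\le q^Mb^\kappa/\zeta.$$
Since $\zeta>0$ and the regions are quiet, all $\Phi_R(0)$ are positive. Apply lemma 10.2 to $\Gamma'$ with $\Psi_R=\Phi_R/\Phi_R(0)$. It gives a fixed point $r$ whose region beliefs err by at most the right side of (10).

*Return to $H$.* At each open port $p$, let the entering message have entry $1$ at $0$ and entry $b^{y_p}r_{p,a}$ at $a\ne0$. Each region corresponds to a subtree of $H$, and we compute its messages by exact propagation. They can be normalized because $\Phi_R(0)>0$.

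The message leaving at $p$ has ratios $b^{-y_p}N_{p,a}/N_{p,0}$. Substituting these into (2) at an open node reproduces the entering messages, by (6) and the definition of $w_X$. So we have a fixed point of IBP.

For a variable in $R$ or adjacent to $R$, the belief and the exact posterior are mixtures of the same conditional distributions given $\sigma$. The mixing weights are the region belief and the exact distribution of $\sigma$, respectively. This proves (10). □

## 11 Appendix 4

**Proof.** [theorem 4.3]

*The subgraph.* We first find an induced subgraph of $\Gamma$ with two properties. It consists of $k\ge2$ internally disjoint paths from a cutset node $X$ to a block $T_0$, and it has exactly $t=k\kappa$ cutset nodes.

For even $g$, take a shortest cycle, with $k=2$.

For odd $g$, take $k=D$ paths with $g$ edges between $X$ and $T_0$. Opposite nodes of a shortest cycle show that $D\ge2$. The union of any two of the paths contains a cycle, so it is a shortest cycle. The paths are therefore internally disjoint, and $t=1+D(g-1)/2=D\kappa$.

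For $g\ge2$, the subgraph is induced because any two of its nodes lie on a shortest cycle within it. For $g=1$, it is induced because all the parallel edges were taken.

Lift the subgraph to a subgraph $\Theta$ of $H$. Replace $T_0$ by its smallest subtree containing the factor ends of the $k$ ports, and call this subtree the *hub*. Replace each other block by the path between its two ports. Then $\Theta$ consists of the hub and $k$ *arms*, which are paths from the hub to $X$.

*Target tables.* Give the arm variables, including $X$, the values $0,1$. Give the hub variables the values $0,\dots,k$. Give all other variables the single value $0$. Call these values *ordinary*.

For $0\le j\le k$, *pattern $j$* sets all hub variables to $j$. It puts $1$ on the $j$th port of the hub and $0$ on its other ports. Pattern $0$ puts $0$ on all of them. Let
$$\omega=\Big(\frac\epsilon{1-\epsilon}\Big)^t,\qquad\eta=\omega^{1/k}.$$

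For each $v$, define a function $h_v$ of the variables joined to $f_v$ in $\Theta$.

- At an arm factor, $h_v$ is the indicator that its two neighbors are equal.
- At a hub factor, $h_v$ is the indicator that its neighbors agree with some pattern. At one hub factor, the entry for pattern $0$ is changed from $1$ to $\eta$.
- If $f_v\notin\Theta$, then $h_v=1$.

Every hub factor is adjacent to a hub variable or to all $k$ ports, so it distinguishes the patterns.

*The network and the evidence $e^*$.* Findings not mentioned below are constant.

- Let $v\notin C$. Add a value $\bot$. Each ordinary value has probability $h_v/(k+1)$, and $\bot$ has the rest. The finding reports whether $v=\bot$, and in $e^*$ it reports $v\ne\bot$.
- Let $v\in C$ lie outside $\Theta$. Make it binary, with $P(v=0|pa_v)=h_v$. Give it an exact sensor, which reads $0$ in $e^*$.
- Let $v\in C$ lie in $\Theta$. Give it a symmetric sensor with error probability $\epsilon$, which reads $0$ in $e^*$. If $f_v\notin\Theta$, its CPT is uniform. Otherwise the edge between $v$ and $f_v$ is in $\Theta$, because the subgraph of $\Gamma$ is induced. At an arm factor, use $h_v$ as the CPT. At a hub factor, put $P(v=0|pa_v)=h_v(0,pa_v)/2$, so that $P(v=1|pa_v)\ge1/2$.

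Rows in which a parent has a value that is not ordinary are arbitrary. The network is ε-supported.

The evidence $e^*$ excludes all values that are not ordinary. On ordinary values, no table depends on a variable through an edge outside $\Theta$. Everything outside $\Theta$ therefore contributes only constant multipliers, both to the posterior and to the equations of a fixed point.

Sum the product of the hub tables over the hub variables. This gives a function $F(\sigma)$ of $\sigma\in\{0,1\}^k$, bounded independently of $\epsilon$. Only pattern $0$ contributes to $F(0)$. Pattern $j$ contributes to $F(\mathbf 1_j)$, where $\mathbf 1_j$ is the $j$th unit vector. So there is $c_0>0$, independent of $\epsilon$, with
$$F(0)=c_0\eta,\qquad F(\mathbf 1_j)\ge c_0.\tag{13}$$

*The exact posterior.* The all-zero assignment shows that $P(e^*)$ is at least a constant times $\eta$, and $\eta\ge\epsilon^\kappa$. Given $e^*$, all arm variables are equal. The posterior odds of $X=1$ are therefore
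$$\omega F(1,\dots,1)/F(0)=O(\eta^{k-1}),$$
which tends to $0$.

*The fixed points.* Take any fixed point with $BEL_X(1)\le1/(2k)$. Let $\mu_j$ be the odds of the message leaving the hub at port $j$. These odds are finite because $BEL_X(0)>0$.

Along an arm, odds are changed only by the sensors. So the odds of $BEL_X$ are $o=\omega\prod_j\mu_j$. The message entering the hub at port $j$ has odds $r_j=\omega\prod_{i\ne j}\mu_i$.

The belief of the hub is proportional to $F(\sigma)r^\sigma$. Under it, each $\sigma_j$ has odds $r_j\mu_j=o$. So $\sigma=0$ has belief at least $1-k\,BEL_X(1)\ge1/2$, which means that $\sum_\sigma F(\sigma)r^\sigma\le2F(0)$. By (13),
$$\mu_j=\frac{\sum_{\sigma_j=1}F(\sigma)\prod_{i\ne j}r_i^{\sigma_i}}{\sum_{\sigma_j=0}F(\sigma)\prod_{i\ne j}r_i^{\sigma_i}}\ge\frac{F(\mathbf 1_j)}{2F(0)}\ge\frac1{2\eta}.$$
Hence $o\ge\omega(2\eta)^{-k}=2^{-k}$.

Since $1/(2k)>1/(2^k+1)$, every fixed point has $BEL_X(1)\ge1/(2^k+1)$. The exact posterior of $X=1$ tends to $0$, so $\mathrm{err}_*(e^*)\ge2^{-k-1}$ for all small $\epsilon$. □
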